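# A Grover bound on the sharpness of first-order transitions in satisfiable XORSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sharp the first-order transitions met by the Quantum Adiabatic Algorithm on XORSAT can be. For every satisfiable instance with $N$ variables and polynomially many clauses, we prove that the ground-state transverse susceptibility is at most $2^{N/2}\,\mathrm{poly}(N)$ at every field. For satisfiable 3-regular 3-XORSAT it is $O(e^{0.314N})$. For satisfiable random $k$-regular $k$-XORSAT with $k$ odd, large and fixed, we also bound the minimum gap from both sides, in the symmetry sector explored by the algorithm. Its decay exponent is strictly below the Grover value $\frac12\ln2$ and tends to that value as $k\to\infty$. The exponent in the general bound is therefore optimal.

---

The Quantum Adiabatic Algorithm (QAA) [1] minimizes a cost function of $N$ bits by slowly turning off a transverse field. Its running time is governed by the avoided level crossings met along the way, and at a first-order phase transition these are typically exponentially narrow. The natural reference is unstructured search, where the gap and the width of the crossing are of order $2^{-N/2}$ [2]. A structured problem need not do as well: perturbative arguments predict gaps as small as $e^{-cN\ln N}$ for some constraint satisfaction problems [3].

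Random regular XORSAT is a standard test case. Jörg, Krzakala, Semerjian and Zamponi [4] found a first-order transition in this model with the quantum cavity method. On small instances of 3-regular 3-XORSAT they measured a minimum gap proportional to $e^{-0.081N}$ and an exponentially growing peak of the susceptibility $dm_x/d\Gamma$. Farhi *et al.* [5] extended the gap data to $N=40$ and located the transition by duality; see [6] for a review.

The gap exponent has been computed for fully connected ferromagnets [7,8], where permutation symmetry reduces tunneling to one dimension. A diluted instance has no such symmetry and has exponentially many local minima. Improvements on the Grover exponent have been proved for algorithms that modify the Hamiltonian and jump over the transition [9], but those results do not bound the gap at the transition.

In this Letter we prove that no satisfiable XORSAT instance has a transition sharper than that of unstructured search, up to polynomial factors. We then show that the random $k$-regular instances of $k$-XORSAT approach this limit at large $k$, while their gap stays exponentially larger than $2^{-N/2}$. To our knowledge these are the first bounds on the gap exponent of a finite-connectivity random problem that agree to leading order.

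***Methods.—*** Let $A$ be the $M\times N$ clause-variable incidence matrix, with $N\ge2$. For a satisfiable instance, flipping the spins according to a solution makes all couplings $+1$. The Hamiltonian of [4] is then $H=M-L$, with

$$L=B+\Gamma X,\qquad B=\sum_aB_a,\qquad B_a=\prod_{i\in a}\sigma_i^z,\qquad X=\sum_i\sigma_i^x .$$

Configurations are vectors $x\in G=\mathbb F_2^N$, and kernels are taken over $\mathbb F_2$. An instance is *$k$-regular* if every row and column of $A$ has $k$ ones, so that $M=N$.

Let $\lambda$ be the top eigenvalue of $L$, let $\psi>0$ be the normalized ground state, and let $m_x=\langle\psi|X|\psi\rangle/N$. Product trial states give $\lambda\ge\max(M,\Gamma N)$. In terms of the levels $E_j$ of $H$, the susceptibility is

$$\chi=\frac{dm_x}{d\Gamma}=\frac2N\sum_{j\ge1}\frac{|X_{j0}|^2}{E_j-E_0}.\tag{1}$$

The QAA never leaves the space $\mathcal H_A$ of functions invariant under translation by $\ker A$. As in [6], we let $\Delta$ be the gap in this space. It is the ordinary gap when the solution is unique, and only levels in $\mathcal H_A$ contribute to (1). We write $\Delta_{\min}=\inf_\Gamma\Delta$ and $\chi_{\max}=\sup_\Gamma\chi$.

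For a subspace $U\subseteq G$, put $|U\rangle=\sum_{x\in U}|x\rangle$ and $v(U)=\langle v|U\rangle$. The central quantity is

$$z(t)=\langle G|K_t|0\rangle,\qquad K_t=e^{t(L-\lambda)} .$$

It satisfies $z(0)=1$ and $z(\infty)=\psi(G)\psi(0)\le2^{N/2}\psi(0)$.

We use two standard tools. The first is the duality of [5], in a form that allows singular $A$. With $\hat f$ the unitary Fourier transform, the map $f\mapsto|\ker A^T|^{-1/2}\hat f(A^T\,\cdot\,)$ is unitary from $\mathcal H_A$ to $\mathcal H_{A^T}$ and exchanges $B$ with $X$. Up to constants, it also exchanges $|G\rangle$ with the projection of $|0\rangle$ onto the invariant space. Hence

$$\Delta_A(\Gamma)=\Gamma\,\Delta_{A^T}(1/\Gamma),\qquad z_A(t;\Gamma)=z_{A^T}(\Gamma t;1/\Gamma).\tag{2}$$

The second is the ground-state transformation. For $w>0$ and real $f,f'$,

$$\langle wf|L|wf'\rangle=\sum_x w\,(Lw)\,ff'-\mathcal E_w(f,f'),\tag{3}$$

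$$\mathcal E_w(f,f')=\frac\Gamma2\sum_{x,i}w(x)w(x+e_i)\,[f(x)-f(x+e_i)]\,[f'(x)-f'(x+e_i)] .$$

Take $w=\psi$ and let $\bar f$ be the uniform average of $f$. Since $N-X$ has gap 2,

$$\langle\psi f|\lambda-L|\psi f\rangle\ge2\Gamma\,(\min\psi)^2\sum_x\big(f(x)-\bar f\big)^2 .\tag{4}$$

***Results.—*** Our first result needs no assumption on the graph or on the clause sizes.

**Theorem 1.** *For every satisfiable XORSAT instance, every $\Gamma>0$ and every $\tau\ge0$,*

$$\Gamma\chi\le100\,N^2\ell^2\,(1+\Gamma N\tau)\,\frac{z(\infty)}{z(\tau)},\qquad \ell=\log_2(N+2M/\Gamma).\tag{5}$$

*In particular, $\chi_{\max}\le200\,N^3\log_2^2(N+4MN)\;2^{N/2}$.*

Thus, for polynomial $M$, a change of order one in $m_x$ needs a field interval of width at least $2^{-N/2}/\mathrm{poly}(N)$. By (1), every level also satisfies

$$E_j-E_0\ge|X_{j0}|^2\,2^{-N/2}/\mathrm{poly}(N).\tag{6}$$

At an avoided crossing between two states with macroscopically different $m_x$, the matrix element is of order $N$, so (6) bounds the splitting.

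**Corollary.** *Every satisfiable $k$-regular instance with $k\ge3$ has $\chi_{\max}\le\mathrm{poly}(N)\,2^{N/2}e^{-N/(10k)}$. For $k=3$ this is $O(e^{0.314N})$.*

The matrix element in (6) cannot be dropped in general, because of a mechanism known from Ising chains [10]. Take the clauses $x_1=0$ and $x_{j-1}=x_j$ for $2\le j\le N$, repeating those with $j>N/2$ sixteen times. The solution is unique, but at $\Gamma=4$ the free-fermion trial mode $(-1)^j4^{-|j-N/2|}$ shows that the gap is $O(2^{-N})$. For expanders of large degree we can exclude this mechanism.

**Theorem 2.** *There are constants $C,k_0$ and a sequence $\epsilon_k\to0$ with the following property. Fix $k\ge k_0$ and consider satisfiable $k$-regular instances with $N\to\infty$. Assume that $\dim\ker A=o(N)$ and that the second singular value of the real matrix $A$ is at most $3\sqrt k$. Then, for large $N$,*

$$\exp\Big[\Big(\frac{\pi^2}{12}-\epsilon_k\Big)\frac Nk\Big]\le2^{N/2}\Delta_{\min}\le\exp\Big[\frac{C\ln k}{k}N\Big],\tag{7}$$

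$$\frac{2N}{9}\le\chi_{\max}\,\Delta_{\min}\le2N.\tag{8}$$

For odd $k$, these assumptions hold with high probability for a uniformly random $k$-regular instance conditioned on being satisfiable. Indeed, the second singular value is at most $2\sqrt{k-1}+o(1)$ with high probability [11]. In the configuration model $\mathbb E|\ker A|=2+o(1)$ [12]. That model gives a simple graph with probability bounded away from zero, so $\mathbb E|\ker A|=O(1)$ in the uniform model. Finally, with random couplings the instance is satisfiable with probability $\mathbb E[1/|\ker A|]\ge1/\mathbb E|\ker A|$, so the conditioning preserves high-probability statements.

The term $\pi^2/(12k)$ is the one that appears in the semiclassical exponent of the fully connected $k$-spin ferromagnet [8].

***Proof of the general bound.—*** In imaginary time, a sharp transition means that the two phases persist for a long time. A domain wall between them then has many distinguishable positions. We show that each position contributes a definite weight to $z(\infty)$, which limits their number.

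We use the continuous-time random-cluster representation [13], in its version for linear constraints (see [14] for the classical case). Expand $K_T$ in the operators $\Gamma(1+\sigma_i^x)$, called *cuts*, and the operators $1+B_a$. This gives $K_T=\int K_\omega\,d\omega$. Here a *history* $\omega$ is a list of such operators at ordered times in $[0,T]$, and $K_\omega$ is their ordered product times $e^{-(\lambda+M+\Gamma N)T}$. The operators preserve subspace states:

$$(1+B_a)|U\rangle=2|U\cap a^\perp\rangle,\qquad(1+\sigma_i^x)|U\rangle=\begin{cases}|U+e_i\rangle,&e_i\notin U,\\ 2|U\rangle,&e_i\in U.\end{cases}$$

We have identified a clause with its row of $A$, and $U+e_i$ is the span of $U$ and $e_i$.

For $v=\psi$ or $v=|G\rangle$, let $P_U^v$ be the probability law proportional to $\langle v|K_\omega|U\rangle\,d\omega$. It describes a Markov process $U_t$ of subspaces started from $U$. With $v_t=K_{T-t}v$, the rates of cut $i$ and of clause $a$ are

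$$\Gamma\,\frac{v_t(U_t+e_i)}{v_t(U_t)}\quad(\text{or }2\Gamma\text{ if }e_i\in U_t),\qquad 2\,\frac{v_t(U_t\cap a^\perp)}{v_t(U_t)} .$$

For $v=\psi$ the process is homogeneous, and we write $P_U$ and $\mathbb E_U$.

**Lemma 1.** *(a) Each cut has rate in $[\Gamma,2\Gamma]$. If $U\subseteq V$, then $P_U^v$ and $P_V^v$ can be coupled so that $U_t\subseteq V_t$ and every cut of the first history also occurs in the second.*

*(b) The ratio $\langle G|K_t|U\rangle/\psi(U)$ is nondecreasing in $U$, the ratio $\langle0|K_t|U\rangle/\psi(U)$ is nonincreasing in $U$, and $z(t)$ is nondecreasing in $t$.*

*Proof.* The Griffiths–Kelly–Sherman inequalities [15] state that, in an Ising model with nonnegative multi-spin couplings, each spin product has a nonnegative mean which is nondecreasing in every coupling. By the Trotter formula, $v_t$ is, after normalization, a limit of marginals of such models. Restricting to a subspace amounts to adding infinite couplings. Therefore, for $U\subseteq V$ and any linear form $a$,

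$$\frac{v_t(U\cap a^\perp)}{v_t(U)}\ge\frac{v_t(V\cap a^\perp)}{v_t(V)}\ge\frac12 .$$

If $y\notin V$, apply this to $U+y\subseteq V+y$, with a form that vanishes on $V$ but not on $y$. This gives

$$1\le\frac{v_t(U+y)}{v_t(U)}\le\frac{v_t(V+y)}{v_t(V)}\le2 .$$

So cut rates increase with the subspace and clause rates decrease. Let each event occur jointly at the smaller of its two rates. The extra cuts then act only on $V_t$ and the extra clauses only on $U_t$, which preserves the inclusion. This proves (a).

The two ratios in (b) equal $\mathbb E_U[\,|U_t|/\psi(U_t)]$ and $\mathbb E_U[1/\psi(U_t)]$. The function $|U|/\psi(U)$ is nondecreasing by the last display, and $1/\psi(U)$ is nonincreasing, so the coupling gives the first two claims. Finally,

$$\frac{z(t+t')}{\psi(0)}=\mathbb E_0\,\frac{\langle G|K_t|U_{t'}\rangle}{\psi(U_{t'})}\ge\frac{z(t)}{\psi(0)}.\qquad\square$$

Let $n_t$ be the number of cuts in $[0,t]$. Put $\kappa=2\Gamma N$, $R=z(\infty)/z(\tau)\ge1$ and $I(t)=\mathbb E_Gn_t-\mathbb E_0n_t\ge0$. The next lemma is the main step.

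**Lemma 2.** *For all $t>0$, $\ I(t)^2\le16\,\kappa t\,(1+\Gamma N\tau)\,R$.*

*Proof.* Fix $t$. Set $\rho=(\mathbb E_0n_t+\mathbb E_Gn_t)/(2t)\in[\kappa/2,\kappa]$ and $S(u)=\rho u-n_u$, so that $\mathbb E_0S(t)=-\mathbb E_GS(t)=I(t)/2$. Define

$$p(u)=P_0\Big(S(u)=\max_{u'\le u}S(u')\Big),\qquad p'(u)=P_G\Big(S(u)\le1+\min_{u'\le u}S(u')\Big).$$

The running maximum of $S$ grows at rate $\rho$ when $S$ equals it, and is otherwise constant. The running minimum decreases only at a cut that occurs while $S$ is within 1 of it, and then by at most 1. The total rate of cuts is at most $\kappa$. Taking expectations gives

$$\int_0^tp(u)\,du\ge\frac{I(t)}{2\kappa},\qquad\int_0^tp'(u)\,du\ge\frac{I(t)}{2\kappa}.\tag{9}$$

Now give histories on $[0,T+\tau]$ the weight $\langle G|K_\omega|0\rangle\,d\omega$. Their total weight is $z(T+\tau)\le z(\infty)$. Call $u\in[0,T]$ a *wall position* of a history if

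1. $S(u')\le S(u)$ for all $u'\le u$, and
2. $S(u')\le S(u+\tau)+1$ for all $u'\ge u+\tau$.

The wall positions of any history have Lebesgue measure at most $\tau+1/\rho$. To see this, let $u_1$ be one of them. By condition 2, the running maximum gains at most 1 after time $u_1+\tau$. By condition 1, it grows at rate $\rho$ on the set of wall positions. Those after $u_1+\tau$ therefore have measure at most $1/\rho$. Now let $u_1$ approach the infimum of the set.

Next we claim that the histories having $u$ as a wall position have weight at least

$$p(u)\,p'(T-u)\,z(\tau).\tag{10}$$

Integrating $K_\omega|0\rangle$ over the histories on $[0,u]$ that satisfy condition 1 gives a vector $\sum_Uc_U|U\rangle$, with $c_U\ge0$ and $\sum_Uc_U\psi(U)=p(u)\psi(0)$. Starting from $U$ at time $u$, condition 2 has weight

$$Y_U=P_U^G(\text{condition 2})\;\langle G|K_{T+\tau-u}|U\rangle .$$

Adding cuts preserves condition 2, so the two parts of Lemma 1 give $Y_U\ge Y_0\,\psi(U)/\psi(0)$. The weight we want is thus at least $p(u)Y_0$.

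To bound $Y_0$, read the final interval of length $T-u$ backwards from $\langle G|$; this is allowed because all the operators are symmetric. Condition 2 becomes the event defining $p'(T-u)$. Hence $Y_0=\sum_Vc'_V\langle V|K_\tau|0\rangle$, with $c'_V\ge0$ and $\sum_Vc'_V\psi(V)=p'(T-u)\psi(G)$. Lemma 1(b) gives $\langle V|K_\tau|0\rangle\ge z(\tau)\psi(V)/\psi(G)$, which proves (10).

Integrating (10) over $u$ and using the bound on the measure of wall positions,

$$\int_0^Tp(u)\,p'(T-u)\,du\le(\tau+2/\kappa)\,R .$$

Integrate over $T\in[0,2t]$ and use (9). The result is $(I(t)/2\kappa)^2\le2t(\tau+2/\kappa)R$, as claimed. $\square$

*Proof of Theorem 1.* Consider the stationary law $\langle\psi|K_\omega|\psi\rangle\,d\omega$. The vector $\psi\propto\lim_tK_t|G\rangle$ is a nonnegative combination of subspace states, and so is $K_\omega\psi$. Given the history up to time $t$, the future is therefore a mixture of the laws $P_U$. By Lemma 1(a), the conditional mean of $n_{2t}-n_t$ lies in a fixed interval of length $I(t)$. Hence

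$$\mathrm{Cov}(n_t,\,n_{2t}-n_t)\le\tfrac12I(t)\sqrt{\mathrm{Var}\,n_t}.$$

We now use the dyadic argument familiar from the theory of stationary sequences [16]. For $D(t)=(\mathrm{Var}\,n_t/t)^{1/2}$, the last inequality and Lemma 2 give

$$D(2t)\le D(t)+\frac{I(t)}{4\sqrt t}\le D(t)+\sqrt{\kappa(1+\Gamma N\tau)R}.$$

The count $n_{1/\kappa}$ is dominated by a Poisson variable of mean 1, so $D(1/\kappa)^2\le2\kappa$. After $\nu$ doublings,

$$D(2^\nu/\kappa)^2\le(\nu+2)^2\,\kappa\,(1+\Gamma N\tau)\,R.\tag{11}$$

On the other hand, inserting two cuts in the expansion gives

$$\mathrm{Var}\,n_t=\mathbb En_t+2\Gamma^2\sum_{j\ge1}|X_{j0}|^2\int_0^t(t-u)\,e^{-u(E_j-E_0)}du .$$

By (1), $D(t)^2\ge\Gamma^2N\chi/2$ once $t\ge2/(E_1-E_0)$.

A crude bound on $E_1-E_0$ suffices, since only its logarithm enters. The eigenvalue equation gives $\psi(x+e_i)\le2^\ell\psi(x)$, so (4) yields

$$E_1-E_0\ge2\Gamma(\min\psi/\max\psi)^2\ge2\Gamma\,2^{-2N\ell}.$$

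We may therefore take $\nu=\lceil2N\ell+\log_2(2N)\rceil$, for which $\nu+2\le5N\ell$. Then (11) gives (5).

For $\Gamma\ge1/(2N)$, the bound on $\chi_{\max}$ follows by setting $\tau=0$. For smaller $\Gamma$, the perturbation $\Gamma X$ has norm at most $1/2$ and the unperturbed gap in $\mathcal H_A$ is at least 2. So $\Delta\ge1$ and $\chi\le2N$. $\square$

***Regular instances.—*** For $k$-regular instances we improve the estimate of $R$. By (2), it suffices to treat $\Gamma\ge1$ with some $\tau\le1$. First, $B\le N$ and $\lambda\ge\Gamma N$ give $\psi(0)^2\le\langle0|K_t|0\rangle\le[e^{-(\Gamma-1)t}\cosh\Gamma t]^N$. Choosing $t=(\Gamma-1)/\Gamma^2$,

$$z(\infty)\le2^{N/2}\exp\big[-N(1-1/\Gamma)^2/4\big].\tag{12}$$

Second, $e^{\lambda\tau}z(\tau)$ is a sum over spin trajectories started at $0$, with weight $\Gamma^{\#\text{flips}}\exp\int B\,dt$. Apply Jensen's inequality with respect to the law in which the spins flip independently at a rate $r(t)>0$. This gives

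$$\frac{\ln z(\tau)}N\ge\int_0^\tau\Big[b+r-r\ln\frac r\Gamma-\frac\lambda N\Big]dt,\qquad b(t)=e^{-2k\int_0^tr}.\tag{13}$$

*Proof of the Corollary.* For $\Gamma\ge8/5$ take $\tau=0$. Equation (12) gives the factor $e^{-9N/256}\le e^{-N/(10k)}$.

For $1\le\Gamma\le8/5$, choose a perfect matching of clauses to variables they contain, which exists by regularity. It splits $L$ into $N$ sums $B_a+\Gamma\sigma_i^x$ of anticommuting terms, so $\lambda\le N\sqrt{1+\Gamma^2}$. With $r=\Gamma$ and $\tau=1/(2k\Gamma)$, Eq. (13) gives

$$\frac{\ln z(\tau)}N\ge\frac{1-e^{-1}+\Gamma-\sqrt{1+\Gamma^2}}{2k\Gamma}\ge\frac1{10k}.$$

The last step holds because the numerator is concave and exceeds $\Gamma/5$ at both endpoints. Now apply (5) for $\Gamma\ge1/(2N)$, and use $\chi\le2N$ below that value. $\square$

***The minimum gap at large $k$.—*** We now prove Theorem 2. Throughout, $k$ is large and fixed, $s=3/\sqrt k$ and $\Gamma_-=1-6s^2$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ and may depend on $k$. The letter $C$ denotes an absolute constant, and $\Xi$ a factor $k^{CN/k}$; both may change from line to line. The field $\Gamma$ may depend on $N$, so all estimates are uniform in the stated ranges.

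*The two phases.* Let $\hat b=B/N$, $\hat m=X/N$ and $y_i=k^{-1}\sum_{a\ni i}B_a$. Regularity and the singular value bound give, for every configuration,

$$\frac1N\sum_iy_i=\hat b,\qquad\frac1N\sum_i(y_i-\hat b)^2\le s^2(1-\hat b^2).\tag{14}$$

The contractions $\hat b$ and $\hat m$ satisfy $\|[\hat b,\hat m]\|\le2k/N$. Along a subsequence, their joint moments in any sequence of real unit vectors therefore converge to those of a probability measure $\mu$ on $[-1,1]^2$. We call $\mu$ a *limit law*. We also assume that $\Gamma$ converges along the subsequence, possibly to infinity.

**Lemma 3.** *Let $\Gamma\ge0.9$. Suppose that real unit vectors $v$ satisfy $\|(L-\lambda')v\|=o(N)$, with $\lambda'\ge\Gamma N-o(N)$. Every point $(b,m)$ in the support of a limit law satisfies $b/\Gamma+m=\lim\lambda'/(\Gamma N)\ge1$ and is of one of two types:*

- *(QP) $m\ge1-5s^2$ and $|b|\le5s^2$;*
- *(CP) $|m|\le s$ and $\Gamma\le b+\Gamma m\le1+3s^2-(1-b)/2$.*

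These correspond to the quantum and classical paramagnets of [4].

*Proof.* The linear relation follows directly from the hypothesis. Since $\sigma_i^x$ anticommutes with $y_i$, every real vector $f$ satisfies $\langle f|\hat m\hat b|f\rangle=N^{-1}\sum_i\langle\sigma_i^xf|(\hat b-y_i)f\rangle$. By Cauchy–Schwarz and (14),

$$\langle f|\hat m\hat b|f\rangle^2\le s^2\|f\|^2\langle f|1-\hat b^2|f\rangle .$$

Apply this to $f=P(\hat b,\hat m)v$, take $N\to\infty$, and choose real polynomials $P$ such that $P^2\mu$ concentrates at a given point of the support. This gives $b^2m^2\le s^2(1-b^2)$. Exchanging clauses and variables gives $b^2m^2\le s^2(1-m^2)$.

One of $b,m$ is at least $9/19$, so the other has modulus at most $3s$. The larger one is then at least $0.8$.

If $m\ge0.8$, then $\Gamma(1-m)\le b$ and $|b|\le2s\sqrt{1-m}$, which gives (QP). If $b\ge0.8$, then $|m|\le2s\sqrt{1-b}\le s$. This forces $\Gamma\le1.1$, and $\Gamma m\le(1-b)/2+2\Gamma^2s^2$ gives (CP). $\square$

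Applied to $\psi$, the lemma shows that for large $N$

$$\lambda\le(1+10s^2)\,\Gamma N\qquad(\Gamma\ge\Gamma_-).\tag{15}$$

*The susceptibility.* For $\Gamma\ge1+s$, Eq. (12) gives $z(\infty)\le2^{N/2}e^{-N/k}$. For $1\le\Gamma\le1+s$, Eq. (15) gives $\lambda/N\le1+\delta$ with $\delta=4/\sqrt k$. In (13) choose $r=1+\delta-b$, so that $\dot b=-2krb$, and stop when $b=\delta$. This takes a time $\tau\le1$ and yields

$$\frac{\ln z(\tau)}N\ge\int_0^\tau(-r\ln r)\,dt=\frac1{2k}\int_\delta^1\frac{-\ln(1+\delta-b)}b\,db .$$

The last integral tends to $\pi^2/6$ as $\delta\to0$. Theorem 1 and duality now give

$$\chi_{\max}\le2^{N/2}\exp\Big[-\Big(\frac{\pi^2}{12}-\epsilon_k\Big)\frac Nk\Big].\tag{16}$$

*Pointwise estimates.* Let $\Pi$ be the spectral projector of $\hat m$ onto $[1-6s^2,1]$. Its rank is the number of strings of weight at most $3s^2N$, which is at most $\Xi$.

**Lemma 4.** *For $\Gamma\ge\Gamma_-$, $\ \min\psi\ge\Xi^{-1}2^{-N/2}\|\Pi\psi\|$.*

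*Proof.* Take $t=(\ln k)/\Gamma$. The Feynman–Kac formula reads

$$K_t(x,x')=e^{-t(\lambda-\Gamma N)}\,p_t(x,x')\;\mathbb E\exp\int_0^tB\,du .$$

Here $p_t\ge2^{-N}(1-k^{-2})^N$ is the kernel of independent flips at rate $\Gamma$, and the expectation is over the bridge from $x$ to $x'$.

The spins of the bridge are independent. At time $u\le t/2$, each has a mean of modulus at most $e^{-2\Gamma u}+e^{-2\Gamma(t-u)}\le e^{-2\Gamma u}+1/k$. Hence $|\mathbb EB_a|\le e^2(e^{-2k\Gamma u}+2^{-k})$, and symmetrically for $u\ge t/2$. It follows that $\int_0^t\mathbb EB\,du\ge-CN/k$.

Jensen's inequality and (15) give $K_t(x,x')\ge\Xi^{-1}2^{-N}$. Since $\psi=K_t\psi$, we obtain $\min\psi\ge\Xi^{-1}2^{-N/2}\hat\psi(0)$. Positivity of $\psi$ makes $\hat\psi(0)$ its largest Fourier coefficient in modulus, so $\hat\psi(0)\ge\|\Pi\psi\|/\sqrt{\mathrm{rank}\,\Pi}$. $\square$

To isolate the quantum paramagnet, put $\eta=100s^2$ and $Q=\{x:\hat b(x)\le1-\eta\}$. Let $\lambda_Q$ be the top eigenvalue of $L$ restricted to $Q$. Let $\xi\ge0$ be a normalized eigenvector, extended by zero. Averaging over $\ker A$, we may take $\xi\in\mathcal H_A$. By Chebyshev's inequality, $Q$ contains a fraction $1-o(1)$ of all configurations, so $\lambda_Q\ge\Gamma N-o(N)$.

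**Lemma 5.** *For $\Gamma_-\le\Gamma\le2$, $\ \max\xi\le\Xi\,2^{-N/2}$.*

*Proof.* Define $\theta(b)=1-\frac12\ln(1-b)$ on $[0,1-\eta/2]$. Extend it continuously so that it is constant above this interval, linear on $[-s^2,0]$, and zero below $-s^2$. Set

$$w(x)=\exp\Big[\frac Nk\int_0^{\hat b(x)}\theta(b)\,db\Big],\qquad W=\frac{Lw}w-\lambda_Q .$$

Then $|\ln w|\le2N/k$. Flipping spin $i$ changes $\hat b$ by $-2ky_i/N$, so $w(x+e_i)/w(x)=e^{-2\theta y_i}+O(1/N)$, where $\theta=\theta(b)$ and $b=\hat b(x)$.

The function $(e^z-1-z)/z^2$ is increasing. For $y\ge-1$ and $b>-1$ this implies

$$e^{-2\theta y}\le e^{-2\theta b}[1-2\theta(y-b)]+e^{2\theta}\frac{(y-b)^2}{(1+b)^2}.$$

Averaging over $i$ with (14),

$$\frac1N\sum_ie^{-2\theta y_i}\le e^{-2\theta b}+s^2e^{2\theta}\,\frac{1-b}{1+b}.$$

For $0\le b\le1-\eta$, the right side is at most $(1-b)e^{-b}+8s^2$, because $-(1-b)\ln(1-b)\le b$. Using $e^{-b}\le1-b/2$, we find $W/N\le\Gamma[15s^2-b(1-b)/2]+o(1)$ in this range. For $-s^2\le b\le0$ the average is at most $1+Cs^2$, and for smaller $b$ it equals 1. Thus

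$$W\le Cs^2N\ \text{ on }Q,\qquad W\le-s^2N\ \text{ on }Q\cap\{\hat b\ge\eta/2\}.\tag{17}$$

Let $g=\xi/w$. By (3), every $f$ supported in $Q$ satisfies

$$\mathcal E_w(g,f)=\sum_xWw^2gf.\tag{18}$$

For $2\le q\le k$, let $F$ be the normalization of $wg^{q/2}$. Take $f=g^{q-1}$ in (18). The left side is nonnegative, so $\langle W\rangle_F\ge0$. The elementary inequality $(a^{q/2}-c^{q/2})^2\le q(a-c)(a^{q-1}-c^{q-1})$ for $a,c\ge0$, together with (3) and (17), then gives

$$\langle L\rangle_F\ge\lambda_Q-q\langle W\rangle_F\ge\Gamma N-Cqs^2N .$$

Next take $f=\zeta(\hat b)g^{q-1}$, where $\zeta$ is 0 below $\eta/2$, is 1 above $\eta$, and is linear in between. On an edge with values $g\ge g'$,

$$(g-g')(\zeta g^{q-1}-\zeta'g'^{\,q-1})\ge-|\zeta-\zeta'|\,g^q .$$

Here $|\zeta-\zeta'|=O(1/N)$, and neighboring values of $w$ have ratio $O(1)$. So (18) gives $\langle W\zeta\rangle_F\ge-O(1)$. By (17), $\langle\zeta\rangle_F=O(1/N)$, and hence $\langle\hat b\rangle_F\le\eta+o(1)$. With the bound on $\langle L\rangle_F$, this shows that $\langle N-X\rangle_F\le CqN/k$.

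We finish with Gross's argument [17]. The logarithmic Sobolev inequality on the cube states that $\sum_xF^2\ln(2^NF^2)\le\langle N-X\rangle_F$. For $\Phi(q)=q^{-1}\ln\big(2^{-N}\sum_xw^2g^q\big)$, it gives

$$q^2\Phi'(q)=\sum_xF^2\ln(2^NF^2)-\langle\ln w^2\rangle_F\le CqN/k .$$

Since $\Phi(2)=-\frac N2\ln2$, integration yields $\Phi(k)\le-\frac N2\ln2+CN(\ln k)/k$. A single term of the sum gives $\ln\max g\le\Phi(k)+CN/k$, and $\xi=wg$ completes the proof. $\square$

*Upper bound on the gap.* The vector $(L-\lambda_Q)\xi$ is supported outside $Q$, and its entries are at most $2N\max\xi$. A configuration outside $Q$ violates fewer than $\eta N/2$ clauses, so there are at most $|\ker A|\,\Xi$ of them. Lemma 5 and $\dim\ker A=o(N)$ give

$$\|(L-\lambda_Q)\xi\|\le\varepsilon:=\Xi\,2^{-N/2}.\tag{19}$$

Lemma 3 therefore applies to $\xi$. A point of type (CP) would have $1-b\le18s^2<\eta$, which is impossible for a vector supported in $Q$. So $\lambda_Q\le(\Gamma+5s^2)N+o(N)$.

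Consider the continuous function $d(\Gamma)=\lambda-\lambda_Q$. Since $\lambda\ge N$, we have $d(\Gamma_-)\ge s^2N-o(N)$. At $\Gamma=2$, Lemma 3 gives $\|\Pi\psi\|\to1$. Lemmas 4 and 5 then give $\langle\psi|\xi\rangle\ge\min\psi/\max\xi\ge\Xi^{-1}$. By (19), $d\,\langle\psi|\xi\rangle\le\varepsilon$, so $d(2)\le\varepsilon':=\Xi\varepsilon$.

At some intermediate field, $d=2\varepsilon'$. By (19), $L$ has there an eigenvalue in $\mathcal H_A$ between $\lambda-3\varepsilon'$ and $\lambda-\varepsilon'$. Hence $\Delta_{\min}\le3\varepsilon'$, which is the upper bound in (7).

*Lower bound on the gap.* It remains to show that the smallest gap occurs at a crossing of the two phases. We have $\Delta\ge1$ for $\Gamma\le1/(2N)$ and for $\Gamma\ge2N$, so the minimum is attained at some $\Gamma_*$ in between.

Label the eigenvalues analytically in $\Gamma$. The distance from the top branch to any branch passing through the second level at $\Gamma_*$ has a local minimum there. By the Hellmann–Feynman theorem, there is a real normalized first excited state $\phi\in\mathcal H_A$ with

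$$\langle\phi|\hat m|\phi\rangle=\langle\psi|\hat m|\psi\rangle.\tag{20}$$

We claim that if $\Gamma_*\ge\Gamma_-$, the span of $\psi$ and $\phi$ contains a unit vector $v$ with $\|\Pi v\|=o(1)$. The only property of the gap needed here is $\Delta\le e^{-N/4}$. By the upper bound just proved, this holds both for $A$ at $\Gamma_*$ and for $A^T$ at $1/\Gamma_*$.

If $\|\Pi\psi\|\le1/N$, take $v=\psi$. Otherwise put $f=\phi/\psi$. Equation (4) and Lemma 4 give $\sum_x(f-\bar f)^2\le\Xi\,2^N\Delta$. Let

$$v_0=\phi-\bar f\psi=\psi\,(f-\bar f),\qquad\Omega=\{x:\psi(x)^2>N2^{-N}\,\mathrm{rank}\,\Pi\}.$$

Then $\|v_0\|\ge1$, and the part of $v_0$ outside $\Omega$ has squared norm at most $\Xi\Delta=o(1)$. Moreover,

$$\|\Pi\mathbf 1_\Omega\|^2\le\mathrm{Tr}\,\Pi\mathbf 1_\Omega=|\Omega|\,2^{-N}\,\mathrm{rank}\,\Pi\le1/N .$$

So $v=v_0/\|v_0\|$ proves the claim.

By Lemma 3, every limit law of $v$ is supported on points of type (CP). Therefore $\langle\hat m\rangle_v\le s+o(1)$ and $\Gamma_*\le1+3s^2+o(1)$.

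One of $\Gamma_*$ and $1/\Gamma_*$ is at least 1. Applying the claim to the corresponding instance shows that the other is at least $\Gamma_-$. The claim thus holds for both $A$ and $A^T$. The dual claim gives a unit vector $v'$ in the same span with $\langle\hat b\rangle_{v'}\le s+o(1)$. Since $\langle L\rangle_{v'}\ge\Gamma_*N-o(N)$, it has $\langle\hat m\rangle_{v'}\ge1-2s$.

The two eigenvalues of $\hat m$ compressed to this span therefore differ by at least $1-3s-o(1)$. By (20), their difference is $2|\langle\phi|\hat m|\psi\rangle|$. So $|\langle\phi|X|\psi\rangle|\ge N/3$, and (1) gives $\chi(\Gamma_*)\ge2N/(9\Delta_{\min})$. Equation (1) also gives $\chi\le2N/\Delta$ at every field. This proves (8), and combining (8) with (16) proves the lower bound in (7). $\square$

***Conclusions.—*** We have bounded the sharpness of the transitions that obstruct the QAA on satisfiable XORSAT. The results are: *i)* for every such instance with polynomially many clauses, the susceptibility is at most $2^{N/2}\mathrm{poly}(N)$; *ii)* for $k$-regular instances with $k\ge3$ its exponent is strictly smaller, and is at most $0.314$ for the 3-regular instances of [4]; *iii)* for random $k$-regular instances with large odd $k$, the minimum gap is of order $N/\chi_{\max}$, and its exponent lies between $\frac12\ln2-C(\ln k)/k$ and $\frac12\ln2-(\pi^2/12-\epsilon_k)/k$; *iv)* consequently, the exponent in *i)* cannot be lowered, even for families of bounded degree.

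Two questions remain open. For $k=3$, our bound controls the gap only through the matrix element in (1). We have not excluded much closer levels that are almost uncoupled to the ground state by $X$. For large $k$, the $1/k$ corrections in the two sides of (7) differ by a logarithm. The fully connected model suggests that $\pi^2/12$ is the exact coefficient.
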